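# Limits of Finite Clocks in the Stabilization of Markov Jump Linear Systems with Randomly Observed Markov States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Markov jump linear systems whose Markov state is observed only when a second Markov chain visits a given set. Ogura and Cetinkaya stabilize such systems with gains indexed by the last observed Markov state and by the elapsed time modulo an integer $T$. We determine what this finite clock costs. If mean square stability is required for every initial state of the observation chain and of the controller, it costs nothing: stabilizing elapsed-time gains can be truncated at every large $T$. The situation is different if the initial Markov state is observed and the gaps between observations are unbounded. We then construct a planar single-input system with rational data that is stabilized by elapsed-time gains of norm at most one, but by no finite-state or computable linear controller. In the same setting, for each rational observation chain, stabilizability is $\Sigma^0_2$-complete for bounded elapsed-time gains and $\Sigma^1_1$-complete for arbitrary ones. Hence no algorithmically generated sequence of sufficient linear matrix inequality conditions detects every stabilizable system. For scalar systems, eventually periodic gains always suffice, so our example has the least possible dimension.

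## I. Introduction

A Markov jump linear system is a linear system whose coefficients are selected by a finite Markov chain, called the Markov state. When the controller always knows this state, mean square stabilizability is equivalent to the feasibility of finitely many linear matrix inequalities [1].

Several design methods are available for controllers that know less. They cover observations through clusters [2], no observations [3], observations at renewal times [4], and periodic observations [5]. Ogura and Cetinkaya [6] let a second Markov chain generate the observation times. Their gains depend on the last observed Markov state and on the time elapsed since that observation. To leave finitely many gains to design, they count this time modulo $T$. The follow-up paper [7] reports that a larger $T$ can improve performance. It is also shown in [6, Section V-A] that an observation at time zero, which is assumed in [4], [5], does not affect stability when the first observation time is bounded.

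These results leave open whether a finite clock can prevent stabilization, and whether a better design method could remove the loss. In related problems with arbitrary switching, finite memory of the modes [8], or even static nonlinear feedback [9], is known to be enough.

In this paper we show that the answer depends on the observation at time zero. Under the main stability definition of [6], which includes unobserved starts, every large $T$ works whenever an unlimited clock does. Now suppose that the initial Markov state is observed and that the gaps between observations are unbounded, as they are under independent losses of any probability in $(0,1)$. We prove that a planar single-input system can then force its stabilizing gains to solve a prescribed polynomial recurrence. This gives stabilizable systems with no finite-state or computable linear stabilizer, even among controllers that use all past states and observations. For rational data it also gives the exact degree of unsolvability of the problem. The lower bounds concern linear controllers only.

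Earlier hardness results in linear control include the uncomputability of the lower spectral radius [10], complexity results for stabilization by switching [11], and the NP-hardness of static output feedback [12], [13]. To our knowledge, none of them gives a linear stabilization problem that lies outside the arithmetical hierarchy, or one with only noncomputable solutions. The closest analogue that we know concerns probabilistic Büchi automata. They can have nonempty languages without eventually periodic words [14], and their emptiness problem is complete at the second arithmetical level [15].

We borrow two ideas. Pogudin, Scanlon, and Wibmer [16] proved that the solvability of polynomial difference equations in real sequences is undecidable, and their Lemma 4.4 expresses "infinitely often" by a guessed countdown. We use a multiplicative version of that countdown. Recurrent runs of counter machines are a standard source of $\Sigma^1_1$-hardness [17]. The new step is to impose such equations on otherwise unconstrained feedback gains through mean square stability alone.

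Section II formulates the problem, and Section III proves the truncation results. Section IV embeds polynomial recurrences into planar systems. Section V derives the lower bounds.

### A. Mathematical Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. The element of $[T]$ congruent to $k$ modulo $T$ is $\lfloor k\rfloor_T$. The symbols $\|\cdot\|$, $\mathcal P$, $E$, and $\mathbb 1$ stand for the Euclidean norm, probability, expectation, and the indicator function. The first unit vector is $e_1$.

A set $S\subset\mathbb N$ belongs to $\Sigma^0_2$, respectively $\Sigma^1_1$, if for some decidable predicate $R$
$$
e\in S\iff \exists i\ \forall j\ R(e,i,j),\quad\text{respectively}\quad e\in S\iff\exists\phi\in\mathbb N^{\mathbb N}\ \forall j\ R\big(e,(\phi(0),\dots,\phi(j))\big).
$$
An existential quantifier over real sequences, followed by an arithmetical condition, also defines a $\Sigma^1_1$ set. Completeness refers to computable many-one reductions. A complete set of either class is not recursively enumerable, and neither is its complement. For these notions and for hyperarithmetic objects, see [18].

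We use three classical facts.

- **(F1)** It is decidable whether a finite system of polynomial equations and inequalities with rational coefficients has a real solution (Tarski [19]).
- **(F2)** Some decidable tree of finite binary sequences has an infinite path but no computable one. Some decidable tree of finite sequences over $\mathbb N$ has an infinite path but no hyperarithmetic one (Kleene; see [18]).
- **(F3)** Every computable function is computed by a deterministic counter machine (Minsky [20]).

## II. Markov Jump Linear Systems and Gain Schedules

Let $r$ be a time-homogeneous Markov chain on $[N]$ with transition matrix $P$. The *plant* is
$$
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),
$$
where $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. It is *rational* if $P$ and all $A_i$, $B_i$ have rational entries. We often write $x^+$ for the next state.

Let $s$ be a time-homogeneous Markov chain on $[M]$, independent of $r$, with transition matrix $Q$. Let $\Lambda\subset[M]$ be a set that $s$ reaches almost surely from every state. The Markov state is observed at the times $t_0<t_1<\cdots$ at which $s$ lies in $\Lambda$. The pair $(Q,\Lambda)$ is fixed throughout.

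For $k\ge t_0$, let $\tau(k)$ be the last observation time not exceeding $k$, and put $\sigma(k)=r(\tau(k))$. For $k<t_0$ we follow [6] and put $\tau(k)=\tau_0$ and $\sigma(k)=\sigma_0$, with arbitrary $\tau_0<0$ and $\sigma_0\in[N]$.

**Definition 2.1.** A *schedule* is a family $K=\{K_{\gamma,\delta}\}_{\gamma\in[N],\,\delta\ge1}$ of $m\times n$ matrices, used in the feedback
$$
u(k)=K_{\sigma(k),\,k+1-\tau(k)}\,x(k).
$$
It is *$T$-periodic* if $K_{\gamma,\delta+T}=K_{\gamma,\delta}$ for all $\gamma$ and $\delta$. It is *eventually periodic* if this holds for some $T$ and all large $\delta$. It is *bounded* if its gains form a bounded set.

The controllers of [6] are exactly the periodic schedules.

**Definition 2.2.** A schedule *stabilizes* $(\Sigma,\mathcal T)$ if there are $C>0$ and $\epsilon\in(0,1)$ such that
$$
E[\|x(k)\|^2]\le C\epsilon^k\|x_0\|^2\qquad(k\ge0)\tag{1}
$$
for all initial data $x_0,r_0,s_0,\tau_0,\sigma_0$. It *stabilizes* $(\Sigma,\mathcal T')$ if this holds whenever $s_0\in\Lambda$, that is, whenever the initial Markov state is observed.

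These are the two notions of [6]. Our lower bounds for $\mathcal T'$ apply to a larger class of controllers, for which stabilization is again defined by (1).

**Definition 2.3.** A *linear controller* has the form
$$
u(k)=\sum_{j=0}^kG_{k,j}\,x(j),
$$
where each $G_{k,j}$ is a function of the record $\{(t_i,r(t_i)):t_i\le k\}$. It is *computable* if an algorithm approximates $G_{k,j}$ to any given precision from $k$, $j$, and the record. It is *hyperarithmetic* if this can be done with a hyperarithmetic oracle. It is *finite-state* if $G_{k,k}$ is the output of a deterministic finite automaton that reads, at each time, the observed Markov state or a blank. The outputs of the automaton may be arbitrary real matrices.

Every eventually periodic schedule is a finite-state linear controller.

Put $\zeta=\min\{k\ge1:s(k)\in\Lambda\}$. We say that the *gaps are unbounded* if some $\beta_{\rm in}\in\Lambda$ satisfies $\mathcal P(\zeta\ge k\mid s_0=\beta_{\rm in})>0$ for all $k$. Independent losses and the periodic observations with failures of [6] have this property when the failure probability lies in $(0,1)$. By the pigeonhole principle applied to $s(1)$, some $\beta_{\rm out}\notin\Lambda$ then satisfies the same inequalities. If $\theta$ is the least positive entry of $Q$, it follows that
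$$
\mathcal P(\zeta\ge k\mid s_0=\beta)\ge\theta^k\qquad(k\ge0,\ \beta\in\{\beta_{\rm in},\beta_{\rm out}\}).\tag{2}
$$
We fix a positive integer $\Gamma$ with $\Gamma^2\theta\ge8$.

**Problem 2.4.** Suppose that a schedule stabilizes $(\Sigma,\mathcal T)$ or $(\Sigma,\mathcal T')$. Does a periodic schedule, or at least a finite-state or computable linear controller, do the same? How hard is it to recognize the stabilizable plants?

If the gaps are bounded, only finitely many gains are ever used under $\mathcal T'$, so the first question is trivial in that case.

## III. Truncation of Gain Schedules

This section gives the cases in which a finite clock is enough. Let $E_{\alpha,\beta}$ denote expectation for $r_0=\alpha$ and $s_0=\beta$. Define $\Psi^K_\gamma(0)=I$ and
$$
\Psi^K_\gamma(k)=(A_{r(k-1)}+B_{r(k-1)}K_{\gamma,k})\cdots(A_{r(0)}+B_{r(0)}K_{\gamma,1}),
$$
$$
g_k(K)=\max\big\{E_{\gamma,\beta}\big[\|\Psi^K_\gamma(k)v\|^2\,\mathbb 1(\zeta\ge k)\big]:\gamma\in[N],\ \beta\in\Lambda,\ \|v\|=1\big\}.
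$$
If $\gamma$ is observed at time zero, then $x(k)=\Psi^K_\gamma(k)x_0$ for $k\le\zeta$. Thus (1) implies $g_k(K)\le C\epsilon^k$.

The following lemma allows us to replace the tail of a schedule.

**Lemma 3.1.** Let $K$ stabilize $(\Sigma,\mathcal T')$ with constants $C$ and $\epsilon$. Fix $\lambda\in(1,1/\epsilon)$ and put $c=C/(1-\lambda\epsilon)$. Suppose that a schedule $\tilde K$ agrees with $K$ for $\delta\le D$ and that
$$
\sum_{k>D}\lambda^kg_k(\tilde K)\le\frac1{2c}.\tag{3}
$$
Then there is $\tilde c$ such that the trajectory $\tilde x$ under $\tilde K$ satisfies $\sum_k\lambda^kE[\|\tilde x(k)\|^2]\le\tilde c\|x_0\|^2$ whenever $s_0\in\Lambda$. In particular, $\tilde K$ stabilizes $(\Sigma,\mathcal T')$.

*Proof.* Let $x$ be the trajectory under $K$. For $\beta\in\Lambda$ put $V_{\gamma,\beta}(x_0)=\sum_k\lambda^kE_{\gamma,\beta}[\|x(k)\|^2]$, so that $\|x_0\|^2\le V_{\gamma,\beta}(x_0)\le c\|x_0\|^2$. The controller restarts at time $\zeta$. Hence the strong Markov property gives
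$$
E_{\gamma,\beta}\big[\lambda^\zeta V_{r(\zeta),s(\zeta)}(x(\zeta))\big]\le V_{\gamma,\beta}(x_0)-\|x_0\|^2 .
$$
Replace $x$ by $\tilde x$ on the left. On $\{\zeta\le D\}$ nothing changes. By (3), the event $\{\zeta>D\}$ contributes at most $\|x_0\|^2/2$. Therefore
$$
E_{\gamma,\beta}\big[\lambda^\zeta V_{r(\zeta),s(\zeta)}(\tilde x(\zeta))\big]\le\Big(1-\frac1{2c}\Big)V_{\gamma,\beta}(x_0).
$$
Iteration yields $E[\lambda^{t_i}\|\tilde x(t_i)\|^2]\le c\,(1-\frac1{2c})^i\|x_0\|^2$.

The number $c'=\sum_{k\ge0}\lambda^kg_k(\tilde K)$ is finite. The times $t_i\le k<t_{i+1}$ contribute at most $c'E[\lambda^{t_i}\|\tilde x(t_i)\|^2]$ to the sum in the statement. Summing over $i$ proves the lemma with $\tilde c=2c^2c'$. ∎

We now apply the familiar device of repeating a long contracting block. The next theorem needs no assumption on the gaps or on the size of the gains.

**Theorem 3.2.** If a schedule $K$ stabilizes $(\Sigma,\mathcal T)$, then so does the $T$-periodic schedule $K^{[T]}_{\gamma,\delta}=K_{\gamma,\lfloor\delta\rfloor_T}$ for every sufficiently large $T$.

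*Proof.* We first show that there is $C_1\ge1$ such that
$$
E_{\alpha,\beta}\big[\|\Psi^K_\gamma(k)v\|^2\,\mathbb 1(\zeta\ge k)\big]\le C_1\epsilon^k\|v\|^2\tag{4}
$$
for all $k$, $v$, $\alpha,\gamma\in[N]$, and $\beta\in[M]$. Only $k\ge2$ needs an argument. In that case $\zeta\ge k$ implies $s(1)\notin\Lambda$. On this event, the last $k-1$ factors of $\Psi^K_\gamma(k)$ are those of the closed loop started from $r(1)$ and $s(1)$ with $\sigma_0=\gamma$ and $\tau_0=-1$. The first factor ranges over a finite set. So (4) follows from (1).

Fix $\epsilon<\epsilon_1<1/\lambda<1$. Split the product $\Psi^{K^{[T]}}_\gamma(k)$ at the multiples of $T$, and apply (4) and the Markov property to each block. This bounds the left side of (4), for $K^{[T]}$, by
$$
C_1^{\lceil k/T\rceil}\epsilon^k\|v\|^2\le C_1\epsilon_1^k\|v\|^2,\tag{5}
$$
provided that $C_1^{1/T}\epsilon\le\epsilon_1$. Since $\lambda\epsilon_1<1$, condition (3) holds with $D=T$ for all large $T$. Lemma 3.1 then settles the case $s_0\in\Lambda$.

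Let $s_0\notin\Lambda$, and let $\tilde x$ be the trajectory under $K^{[T]}$. The index $\lfloor k+1-\tau_0\rfloor_T$ equals $1$ for some $k<T$, and $K^{[T]}$ takes finitely many values. Hence (5) gives
$$
E[\|\tilde x(k)\|^2\,\mathbb 1(t_0\ge k)]\le C_2\epsilon_1^k\|x_0\|^2,
$$
with $C_2$ independent of the initial data. Applying Lemma 3.1 from time $t_0$ on, we obtain
$$
\sum_k\lambda^kE[\|\tilde x(k)\|^2]\le\frac{(1+\tilde c)\,C_2}{1-\lambda\epsilon_1}\|x_0\|^2 .
$$
This implies (1) with rate $1/\lambda$. ∎

**Remark 3.3.** A $T$-periodic schedule stabilizes $(\Sigma,\mathcal T)$ if and only if finitely many coupled Lyapunov inequalities, polynomial in the gains, are solvable [7, Proposition 3.3]. For rational $Q$, Theorem 3.2 and (F1) therefore show that the rational plants for which some schedule stabilizes $(\Sigma,\mathcal T)$ form a recursively enumerable set.

Apart from closure under multiples, Theorem 3.2 is the only restriction on the periods that work.

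**Proposition 3.4.** Assume that the gaps are unbounded, and let $S$ be a set of positive integers. The following are equivalent.

1. For some plant, $S$ is the set of all $T$ such that a $T$-periodic schedule stabilizes $(\Sigma,\mathcal T)$.
2. $S$ is empty, or it has a finite complement and contains all multiples of its elements.

*Proof.* Theorem 3.2 shows that 1 implies 2. For the converse, the plants $x^+=2x$ and $x^+=0$ give the empty set and the full set. Otherwise the complement $F$ of $S$ is finite, nonempty, and closed under divisors.

Take as Markov states the finitely many binary sequences $v=(v_0,v_1,\dots)$ that have a period in $F$. The chain moves by the left shift, and the scalar dynamics in state $v$ is $x^+=\Gamma(u-v_0x)$.

Let $T\in F$. Under a $T$-periodic schedule, the gains $\kappa(k)$ prescribed before the first observation form a $T$-periodic sequence. Choose a $T$-periodic binary sequence $v$ with $|\kappa(k)-v_k|\ge1/2$ for all $k$. For $r_0=v$ and $s_0=\beta_{\rm out}$, (2) gives $E[x(k)^2]\ge(\theta\Gamma^2/4)^kx_0^2\ge2^kx_0^2$.

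Let $T\notin F$, so that $T\ge2$. Put $K_{v,\delta}=v_0$ if $\lfloor\delta\rfloor_T=1$, and $K_{v,\delta}=1-v_0$ otherwise. Any observation sends $x$ to zero in one step. The gains $\kappa(k)$ prescribed before the first observation form a binary sequence of least period $T$. For $r_0=v$, the sequence $(1-v_k)$ has its least period in $F$. The two sequences therefore differ at some $k<T\max F$, and there $\kappa(k)=v_k$. Thus $x(k)=0$ for all $k\ge T\max F$, and the schedule is stabilizing. ∎

For scalar plants, a finite clock is also enough under $\mathcal T'$, provided that it may have a transient.

**Theorem 3.5.** Let $n=1$. If some schedule stabilizes $(\Sigma,\mathcal T')$, then an eventually periodic schedule does.

*Proof.* Let $K$ be stabilizing and take $\lambda$ as in Lemma 3.1. For $k\ge1$, let $Z_k$ be the nonnegative vector with entries
$$
\lambda^kE_{\gamma,\beta}\big[\Psi^K_\gamma(k)^2\,\mathbb 1(\zeta\ge k,\ r(k)=\alpha',\ s(k)=\beta')\big],
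$$
indexed by $(\gamma,\beta,\alpha',\beta')\in[N]\times\Lambda\times[N]\times[M]$. Since $n=1$, we have $Z_{k+1}=H_{k+1}Z_k$, where the nonnegative matrix $H_{k+1}$ depends on $k$ only through the gains $K_{\gamma,k+1}$. The sum $|Z_k|$ of the entries lies between $\lambda^kg_k(K)$ and $NM\lambda^kg_k(K)$. In particular, $\sum_k|Z_k|<\infty$.

Choose $k_1\ge1$ such that $Z_D$ has the same zero entries as $Z_{k_1}$ for infinitely many $D$. Given $\omega\in(0,1)$, some such $D>k_1$ satisfies $Z_D\le\omega Z_{k_1}$ entrywise. Let $\tilde K$ follow $K$ up to $\delta=D$ and then repeat the gains with indices $k_1+1,\dots,D$ forever. By nonnegativity and induction, the corresponding vectors satisfy
$$
\tilde Z_{k+j(D-k_1)}\le\omega^jZ_k\qquad(k_1<k\le D,\ j\ge0).
$$
The left side of (3) is thus at most $\frac{\omega}{1-\omega}\sum_k|Z_k|$. For small $\omega$, Lemma 3.1 applies. ∎

## IV. Embedding of Polynomial Recurrences

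In this section the gaps are unbounded and $m=1$. We show that stabilization of $(\Sigma,\mathcal T')$ can impose infinitely many exact equations on the gains.

The basic device is a *trap*. It consists of two Markov states $d_+$ and $d_-$ with dynamics
$$
x^+=\Gamma(\pm x_1+u)\,e_1 .
$$
From either of them the chain moves to $d_+$, to $d_-$, or to a starting state $h_0$, each with probability $1/3$. A controller that knows the sign can send $x$ to zero in one step. The next lemma describes what happens when the sign is unknown.

**Lemma 4.1.** Let a plant contain the trap. Let $\kappa(0),\kappa(1),\dots$ be deterministic gains, and let
$$
z(k+1)=(A_{r(k)}+B_{r(k)}\kappa(k))\,z(k),\qquad z(0)=e_1,\quad r(0)=h_0.\tag{6}
$$
Suppose that, for some $k_0$, both events $\{r(k_0)=d_\pm,\ z_1(k_0)\ne0\}$ have positive probability. Then $\theta^kE[\|z(k)\|^2]$ grows at least exponentially.

*Proof.* Put $\mu_k=\min_\pm E[z_1(k)^2\,\mathbb 1(r(k)=d_\pm)]$. We prove the lemma under the condition that $z(k)$ is a multiple of $e_1$ whenever $r(k)\in\{d_+,d_-\}$. This holds in every plant below, and **we make it part of the definition of a trap**: every Markov state that leads into the trap maps $(x,u)$ into the span of $e_1$. With $y=\kappa(k)e_1$ we then have
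$$
\mu_{k+1}\ge\frac{\Gamma^2}{3}\big((y+1)^2+(y-1)^2\big)\mu_k\ge\frac{2\Gamma^2}{3}\mu_k .
$$
Since $\mu_{k_0}>0$ and $2\Gamma^2\theta/3>2$, the claim follows. ∎

**Example 4.2.** Let $n=1$ and take the six Markov states $h_0,h_1,\varphi_0,\varphi_1,d_+,d_-$. From $h_i$ the chain moves to $h_1$ or $\varphi_i$, and from $\varphi_i$ to $d_+$ or $d_-$, with equal probabilities. The dynamics is $x^+=x$ in $h_0$ and $h_1$, $x^+=x-u$ in $\varphi_0$, and $x^+=u$ in $\varphi_1$.

Start a schedule from $x_0=1$, $r_0=h_0$, and $s_0=\beta_{\rm in}$. By (2), $E[x(k)^2]\ge\theta^kE[z(k)^2]$, where $\kappa(k)=K_{h_0,k+1}$. By Lemma 4.1, stability requires $K_{h_0,2}=1$ and $K_{h_0,\delta}=0$ for all $\delta\ge3$. So no periodic schedule stabilizes $(\Sigma,\mathcal T')$.

On the other hand, put $K_{h_0,2}=K_{\varphi_0,1}=1$ and $K_{d_\pm,1}=\mp1$, with all other gains zero. Then $x$ stays constant until the chain is outside $\{h_0,h_1\}$, and it vanishes one step later. This schedule stabilizes $(\Sigma,\mathcal T')$. Thus the transient in Theorem 3.5 is necessary. By Theorem 3.2, no schedule stabilizes $(\Sigma,\mathcal T)$.

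A second state coordinate lets the plant compare gains used at different times.

**Definition 4.3.** Fix $L\ge1$. A *test* is a polynomial in $Y_1,\dots,Y_{2L}$ of one of two types:

- an *affine test* $f=f_0+\sum_tf_tY_t$ with rational coefficients;
- a *product test* $Y_aY_b-Y_c$ with $a<b<c$.

A *recurrence* is a pair $(\mathcal F_0,\mathcal F)$ of finite sets of tests. For a real sequence $y=(y_i)_{i\ge1}$, put $y^{(j)}=(y_{jL+1},\dots,y_{jL+2L})$. The sequence is a *solution* if $f(y^{(0)})=0$ for all $f\in\mathcal F_0$, and $f(y^{(j)})=0$ for all $f\in\mathcal F$ and $j\ge0$. A solution is *tame* if $\sup_j|y_{jL+t}|<\infty$ whenever $Y_t$ occurs in one of the affine tests, or as $Y_a$ or $Y_c$ in one of the product tests.

Tameness allows the second factor of a product test to be unbounded. This will be essential for $\Sigma^1_1$-hardness.

**Proposition 4.4.** Assume that the gaps are unbounded. From a recurrence one can compute a rational plant with $n=2$, $m=1$, and an irreducible aperiodic matrix $P$, together with a Markov state $r_*$, such that the following hold.

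1. If $y$ is a tame solution, then some schedule stabilizes $(\Sigma,\mathcal T')$. Its gains have norm at most $\max(1,\sup_i|y_i|)$.
2. Start any linear controller from $x_0=e_1$, $r_0=r_*$, and $s_0=\beta_{\rm in}$. Let $\kappa(k)$ be the value of $G_{k,k}$ when no observation has followed the initial one. If $y_i=\kappa(i+1)e_1$ is not a solution, then $E[\|x(k)\|^2]$ grows at least exponentially.

*Proof.* **Construction.** We first build a plant $\Sigma^\circ$ from the trap, a hub, and a number of branches.

The *hub* consists of states $h_0,h_1,\dots,h_L$ with dynamics $x^+=x$.

Besides the tests in $\mathcal F_0\cup\mathcal F$, we introduce one *probe* for each $p\in[L]$. For every test or probe $f$ and every sign $\varsigma$ there is a *branch*, which is the deterministic path
$$
(f,\varsigma,0)\to(f,\varsigma,1)\to\cdots\to(f,\varsigma,2L+1)\to d_\varsigma .
$$
The table gives $x^+$ in the state $(f,\varsigma,t)$. In the cases not listed, $x^+=x$.

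| Step | Affine test | Product test | Probe $p$ |
|---|---|---|---|
| $t=0$ | $(x_1,\ f_0x_1)$ | $(x_1,\ x_1)$ | $(0,\ x_1)$ |
| $1\le t\le2L$ | $(x_1,\ x_2+f_tu)$ | $(u,x_2)$ if $t=a$; $(x_2,u)$ if $t=b$; $(x_1,x_2-u)$ if $t=c$ | $(0,u)$ if $t=p$ |
| $t=2L+1$ | $(x_2,\ 0)$ | $(x_2,\ 0)$ | $(x_2,\ 0)$ |

For $1\le i<L$, the state $h_i$ moves to $h_{i+1}$. The state $h_0$ moves, with equal probabilities, to $h_1$ or to the first state of any branch. The state $h_L$ does the same, except that it uses only the branches of the probes and of the tests in $\mathcal F$. The resulting chain is irreducible, and it is aperiodic because $d_+$ can follow itself.

Suppose that a branch is entered with $x_1=\xi$, and that step $t\in[2L]$ uses the gain $(Y_t,Y'_t)$. The table shows that the state on entering the trap is
$$
Y'_p\,\xi\,e_1\ \text{ for probe }p,\qquad f(Y)\,\xi\,e_1\ \text{ for a test }f,\text{ provided that all }Y'_t=0.\tag{7}
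$$
For a product test, the successive values are $(\xi,\xi)$, $(Y_a\xi,\xi)$, $(\xi,Y_aY_b\xi)$, and $(\xi,(Y_aY_b-Y_c)\xi)$.

Finally, we add random signs to make past states useless to a linear controller. The plant $\Sigma$ has Markov states $(i,\eta)$, where $i$ is a state of $\Sigma^\circ$ and $\eta=\pm1$. Its matrices are $\eta A_i$ and $\eta B_i$. The probability of moving from $(i,\eta)$ to $(j,\eta')$ is $p_{ij}/2$. This chain is again irreducible and aperiodic. We put $r_*=(h_0,+1)$. Below, $r$ denotes the chain of $\Sigma^\circ$. The signs $\eta(1),\eta(2),\dots$ are independent, uniform, and independent of $r$.

**Proof of 1.** Under a schedule that ignores the signs, the trajectories of $\Sigma$ and $\Sigma^\circ$ agree up to sign. It is therefore enough to treat $\Sigma^\circ$. Define
$$
\begin{aligned}
K_{h_0,\,i+2}&=(y_i,0)&&(i\ge1),\\
K_{h_l,\,i+2+L-l}&=(y_i,0)&&(i\ge1,\ l\in[L]),\\
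K_{(f,\varsigma,t),\,2L+3-t}&=K_{d_\varsigma,1}=(-\varsigma,0),
\end{aligned}
$$
and let all other gains be zero. After an observation in the hub, the controller thus restarts the sequence $y$, aligned with the next opportunity to enter a branch. After an observation in a branch, it applies zero input until the trap is reached.

Let $\nu$ be the first time at which $r$ is in the trap. We claim that $x(\nu+1)=0$. Consider the last observation made at or before $\nu$.

- If it was made in a branch or in the trap, the gain at time $\nu$ is $(-\varsigma,0)$, where $r(\nu)=d_\varsigma$. Hence $x(\nu+1)=0$.
- If it was made in the hub, the branch was run with $Y=y^{(j)}$ and $Y'=0$ for some $j\ge0$. A test outside $\mathcal F$ can be entered only directly from $h_0$, which before time $\nu$ can be visited only at time zero. In that case $j=0$. Hence (7) gives $x(\nu)=0$.

This proves the claim, and $x(k)=0$ for all $k>\nu$.

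Next we bound $x(k)$ for $k\le\nu$. In the hub, $x$ is constant. Consider a branch run with the gains $y^{(j)}$. Each coordinate is then $\xi$ times one of the following numbers: $0$, $1$, a partial sum of an affine test, $y_{jL+a}$, or $y_{jL+a}y_{jL+b}=y_{jL+c}$. By tameness, these are bounded uniformly in $j$. After an observation inside the branch, at most $2L+2$ steps with zero input remain. Hence $\|x(k)\|\le C_3\|x_0\|$ for a constant $C_3$, and
$$
E[\|x(k)\|^2]\le C_3^2\,\mathcal P(\nu\ge k)\,\|x_0\|^2 .
$$
Hitting times of a finite irreducible chain have exponential tails, so (1) holds.

**Proof of 2.** Fix all $G_{k,j}$ at the values they take when no observation follows the initial one. Let $\hat x$ be the trajectory of $\Sigma$ under these deterministic coefficients. It is independent of $s$, and $x(k)=\hat x(k)$ on $\{\zeta\ge k\}$.

Put $\pi_k=\eta(0)\cdots\eta(k-1)$ and $z(k)=E[\pi_k\hat x(k)\mid r]$, where we condition on the whole path of $r$. We have
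$$
\pi_{k+1}\hat x(k+1)=(A_{r(k)}+B_{r(k)}\kappa(k))\,\pi_k\hat x(k)+\sum_{j<k}B_{r(k)}G_{k,j}\,\pi_k\hat x(j).
$$
For $k\ge2$, the last sum has conditional expectation zero, because $\pi_k$ contains the factor $\eta(k-1)$ and $\hat x(j)$ does not depend on it. For $k=1$ the sum vanishes because $B_{r(1)}=0$, and for $k=0$ it is empty. Thus $z$ satisfies (6) for $\Sigma^\circ$. By (2) and Jensen's inequality,
$$
E[\|x(k)\|^2]\ge\theta^kE[\|\hat x(k)\|^2]\ge\theta^kE[\|z(k)\|^2].\tag{8}
$$

Write $\kappa(i+1)=(y_i,y'_i)$. With positive probability, $r$ stays in the hub up to time $jL$ and then enters any prescribed available branch, of either sign. That branch has $\xi=1$, and its step $t$ uses the gain $(y_{jL+t},y'_{jL+t})$.

If $y'_{jL+p}\ne0$ for some $j\ge0$ and $p\in[L]$, then by (7) the two branches of probe $p$ supply the hypothesis of Lemma 4.1. Otherwise all $y'_i$ vanish. If $y$ is not a solution, the two branches of a violated test then supply that hypothesis. In both cases, (8) and Lemma 4.1 give exponential growth. ∎

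**Example 4.5.** Take $L=1$, $\mathcal F_0=\{Y_1-1\}$, and $\mathcal F=\{2Y_2-Y_1\}$. The only solution is $y_i=2^{1-i}$. The resulting pair $(\Sigma,\mathcal T')$ is stabilizable, but every stabilizing linear controller uses infinitely many distinct gains. So Theorem 3.5 fails for $n=2$.

## V. Lower Bounds with Observation at the Initial Time

We now encode computations in recurrences.

A *counter machine* has finitely many locations, one of them initial, counters $n_1,\dots,n_d$, and finitely many instructions. An instruction $\iota$ has a source and a target location. It adds a number $\Delta_{\iota l}\in\{-1,0,1\}$ to each counter $n_l$, and it may require some counters to be zero beforehand. It can be executed at its source if these requirements hold and no counter becomes negative. Several instructions may be executable at once. Some instructions are *marked*.

A *run* on input $e$ is an infinite sequence of instructions that can be executed in turn from the initial location with counters $(e,0,\dots,0)$. It is *recurrent* if marked instructions occur in it infinitely often.

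**Lemma 5.1.** From a counter machine and an input $e$ one can compute a recurrence with the following properties.

1. Every recurrent run yields a tame solution. If the run never has more than $\ell$ consecutive unmarked instructions, then $|y_i|\le2^\ell$ for all $i$.
2. In every solution, fixed positions of the successive blocks of length $L$ hold the indicator vectors of the instructions of a recurrent run.

The input enters only through the constant $2^{-e}$ in one affine test.

*Proof.* For each step of the machine we use variables $I_\iota$, one for each instruction, together with $U_1,\dots,U_d$, $V_0,\dots,V_d$, $W$, and $\bar W$. The variable $U_l$ represents $2^{-n_l}$. Primes refer to the next step. We impose
$$
\begin{aligned}
&I_\iota^2=I_\iota,\quad \textstyle\sum_\iota I_\iota=1,\\
&I_\iota I'_{\iota'}=0&&\text{if the target of $\iota$ is not the source of $\iota'$},\\
&I_\iota(U'_l-2^{-\Delta_{\iota l}}U_l)=0,\quad U_l^2+V_l^2=1,\\
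&I_\iota(U_l-1)=0&&\text{if $\iota$ requires $n_l=0$},\\
&I_\iota(W'-2W)=0&&\text{if $\iota$ is unmarked},\\
&W^2+V_0^2=1,\quad W\bar W=1.
\end{aligned}\tag{9}
$$
The initial conditions are $U_1=2^{-e}$, $U_l=1$ for $l\ge2$, and $I_\iota=0$ whenever the source of $\iota$ is not the initial location. These affine equations form $\mathcal F_0$.

We turn (9) into tests as follows. A block starts with the variables other than $\bar W$. Next come $\bar W$ and a new variable $O$, with the tests $O-1$ and $W\bar W-O$. The other equations have degree at most two and do not contain $\bar W$. For each quadratic monomial in them, append three new variables to the block. Affine tests equate the first two with the factors of the monomial. A product test equates the third with their product, and the third then replaces the monomial. All remaining equations become affine. Let $L$ be the length of the block. If a variable is $Y_t$, its primed version is $Y_{L+t}$. This defines $\mathcal F$.

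Consider a solution. The first two lines of (9) and the initial conditions select a sequence of instructions that forms a path from the initial location. By the third line, $U_l=2^{-n_l}$, where $n_l$ is the integer obtained by applying these instructions. Moreover $n_l\ge0$, because $U_l\le1$. The fourth line enforces the zero requirements. The sequence is therefore a run. By the last line, $0<|W|\le1$ at every step. If only finitely many instructions of the run were marked, $W$ would eventually double at every step, which is impossible. This proves 2.

Conversely, take a recurrent run. Define $I_\iota$ and $U_l$ from it. Put $W=2^{-q}$ and $\bar W=2^q$, where $q\ge0$ is the number of steps until the next marked instruction, with $q=0$ at a marked one. Choose the $V_l$ and the auxiliary variables to satisfy their equations. Then all tests vanish, and all variables except $\bar W$ lie in $[-1,1]$. The variable $\bar W$ occurs only as the second factor of one product test. So the solution is tame, and it is bounded by $2^\ell$ if $q\le\ell$ throughout. This proves 1. ∎

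We can now answer the first question of Problem 2.4 for $\mathcal T'$.

**Theorem 5.2.** Assume that the gaps are unbounded. Each of the following holds for some rational plant with $n=2$, $m=1$, and an irreducible aperiodic matrix $P$.

1. A schedule whose gains have norm at most one stabilizes $(\Sigma,\mathcal T')$. Under every finite-state or computable linear controller, however, $E[\|x(k)\|^2]$ grows at least exponentially from some initial data with $s_0\in\Lambda$.
2. Some schedule stabilizes $(\Sigma,\mathcal T')$, but no hyperarithmetic linear controller does.

*Proof.* For 1, take the binary tree of (F2). By (F3), there is a counter machine that works in stages as follows. It chooses a bit by executing one of two designated instructions and appends the bit to a stored word. It then decides whether the word lies in the tree. It stops if the word does not, and otherwise begins the next stage. Mark all instructions. The runs correspond to the infinite paths of the tree, and the path is computable from the run.

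Apply Lemma 5.1 with input $0$, and then Proposition 4.4. Since a run exists and $\ell=0$, there is a stabilizing schedule with gains of norm at most one.

Suppose that a linear controller avoids exponential growth from the initial data of Proposition 4.4. Then the entries $\kappa(i+1)e_1$ form a solution, so certain of these entries equal $0$ or $1$ and spell out a run. If the controller is computable, approximations within $1/3$ compute this run. If it is finite-state, $\kappa$ is eventually periodic, so the run is eventually periodic and again computable. In both cases the tree has a computable path, a contradiction.

For 2, use the second tree of (F2). In each stage the machine now chooses a natural number by incrementing an empty counter any number of times. The only marked instruction is the one that ends a successful stage. The recurrent runs correspond to the infinite paths, so a stabilizing schedule exists. As above, a path can be computed from any stabilizing linear controller. Such a controller therefore cannot be hyperarithmetic. ∎

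By Theorem 3.5, no scalar plant has property 1. The next theorem answers the second question of Problem 2.4.

**Theorem 5.3.** Assume that the gaps are unbounded and that $Q$ is rational. For a rational plant given as input, consider whether $(\Sigma,\mathcal T')$ can be stabilized.

1. For bounded schedules, this problem is $\Sigma^0_2$-complete.
2. For arbitrary schedules it is $\Sigma^1_1$-complete, and the same holds for linear controllers.

Each hardness statement already holds for a family of plants with $n=2$, $m=1$, and a fixed irreducible aperiodic $P$, in which only one rational parameter varies.

*Proof.* **Membership.** Fix $k$, an integer $C$, and a rational $\epsilon\in(0,1)$. Inequality (1) at time $k$, for all initial data with $s_0\in\Lambda$, says that finitely many matrices are positive semidefinite. Their entries are polynomials in finitely many controller coefficients. These polynomials have rational coefficients and can be computed from the plant.

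Stabilizability asks for $C$, $\epsilon$, and a countable family of real coefficients that satisfy these conditions for all $k$. Both problems in 2 therefore lie in $\Sigma^1_1$.

For bounded schedules we may also require all gains to have norm at most $C$. The conditions are closed. By compactness, they can all be met if and only if every finite initial list of them can be met. Each finite question is decidable by (F1). The problem thus has the form $\exists(C,\epsilon)\,\forall k$ followed by a decidable predicate, so it lies in $\Sigma^0_2$.

**Hardness in 1.** Let $e\in S\iff\exists i\,\forall j\,R(e,i,j)$. Take a machine that chooses $i$ by an unmarked incrementing loop, all its other instructions being marked. It then evaluates $R(e,i,0),R(e,i,1),\dots$ and stops at the first failure. Apply Lemma 5.1 and Proposition 4.4.

If $e\in S$, there is a recurrent run with finitely many unmarked instructions, so a bounded schedule stabilizes the plant. If $e\notin S$, there is no recurrent run. The recurrence then has no solution, and no linear controller stabilizes the plant.

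**Hardness in 2.** Let $e\in S\iff\exists\phi\,\forall j\,R(e,(\phi(0),\dots,\phi(j)))$. Use the machine from the second part of Theorem 5.2, with $R(e,\cdot)$ in place of membership in the tree. It has a recurrent run on input $e$ exactly when $e\in S$. If so, a schedule stabilizes the resulting plant. If not, no linear controller does.

Finally, fix a complete set $S$ in each case. The machine is then fixed, and the plant depends on $e$ only through $2^{-e}$. ∎

**Corollary 5.4.** Under the assumptions of Theorem 5.3, consider any of its three stabilizability problems. No algorithm assigns to each rational planar single-input plant a sequence of finite systems of rational linear, or polynomial, matrix inequalities such that the plant is stabilizable exactly when at least one system is feasible. The same holds with "every system" in place of "at least one system".

*Proof.* By (F1), the set of stabilizable plants, respectively its complement, would be recursively enumerable. This contradicts Theorem 5.3. ∎

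By Remark 3.3, such a sequence of polynomial matrix inequalities does exist for schedules under $\mathcal T$. It is indexed by the period $T$ of [6].

## VI. Conclusion

We determined the cost of counting the elapsed time with a finite clock. When unobserved starts must be stabilized, all large periods are as good as an unlimited clock. When the initial Markov state is observed and the gaps are unbounded, scalar plants may need a transient but need nothing more. Planar single-input plants may instead need noncomputable gains, and for rational data their stabilizability by linear controllers is $\Sigma^1_1$-complete.

The constructions rely on exact cancellations and on zero entries of $P$. The $\Sigma^1_1$ bound also uses unbounded gains, as it must by Theorem 5.3. We leave open the corresponding questions for strictly positive transition matrices and for nonlinear controllers.

## References

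[1] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[2] J. B. R. do Val, J. C. Geromel, and A. P. C. Gonçalves, "The $H_2$-control for jump linear systems: cluster observations of the Markov state," *Automatica*, vol. 38, pp. 343–349, 2002.

[3] M. Dolgov and U. D. Hanebeck, "Static output-feedback control of Markov jump linear systems without mode observation," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[4] A. Cetinkaya and T. Hayakawa, "Discrete-time switched stochastic control systems with randomly observed operation mode," in *52nd IEEE Conference on Decision and Control*, 2013, pp. 85–90.

[5] A. Cetinkaya and T. Hayakawa, "Sampled-mode-dependent time-varying control strategy for stabilizing discrete-time switched stochastic systems," in *American Control Conference*, 2014, pp. 3966–3971.

[6] M. Ogura and A. Cetinkaya, "State-feedback stabilization of Markov jump linear systems with randomly observed Markov states," arXiv:1409.5202, 2014.

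[7] M. Ogura, A. Cetinkaya, T. Hayakawa, and V. M. Preciado, "State feedback control of Markov jump linear systems with hidden-Markov mode observation," arXiv:1508.00232, 2015.

[8] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, pp. 205–218, 2006.

[9] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: memory is not needed," arXiv:2605.19709, 2026.

[10] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Mathematics of Control, Signals, and Systems*, vol. 10, pp. 31–40, 1997.

[11] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM Journal on Control and Optimization*, vol. 55, pp. 1179–1198, 2017.

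[12] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[13] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[14] C. Baier, M. Größer, and N. Bertrand, "Probabilistic ω-automata," *Journal of the ACM*, vol. 59, 2012.

[15] R. Chadha, A. P. Sistla, and M. Viswanathan, "Power of randomization in automata on infinite strings," *Logical Methods in Computer Science*, vol. 7, 2011.

[16] G. Pogudin, T. Scanlon, and M. Wibmer, "Solving difference equations in sequences: universality and undecidability," arXiv:1909.03239, 2019.

[17] R. Alur and T. A. Henzinger, "A really temporal logic," *Journal of the ACM*, vol. 41, 1994.

[18] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

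[20] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
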